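\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\tG}{\tilde{\Gamma}}
\newcommand{\Hs}{H^{\ast}}
\newcommand{\Hi}{H^{\ast-1}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{A Short Proof, and a Correction, of the Stability Theorem\\
for Event-Triggered Newton Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stability theorem of Rodrigues, Oliveira, Krsti\'c and Tabuada for event-triggered multivariable Newton-based extremum seeking. The theorem cannot be proved as printed: its bound on the gradient estimate and its exclusion of Zeno behavior are false for the non-average signals. We prove its assertion about the average system, and we prove its remaining assertions for the nonlinear closed loop in which the demodulated gradient is replaced by its mean over the last dither period. The triggering rule, the Riccati filter, the decay rates and the overshoot constants are unchanged, except for one factor in the inverse Hessian bound that is shown to be necessary. Convergence and the dwell time both follow from a single relative error inequality, with no averaging theorem and no linearization. The parameter estimate converges to the optimizer itself, and the dwell time does not depend on the dither frequency.

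\medskip\noindent
\textit{Key words:} Newton-based extremum seeking; Event-triggered control; Zeno behavior; Moving average; Lyapunov stability.
\end{abstract}

\section{Introduction}

Extremum seeking goes back to Leblanc \cite{L:1922}, and its modern stability theory to Krsti\'c and Wang \cite{KW:2000}. In its gradient form, it converges at a speed set by the unknown Hessian of the map. Ghaffari, Krsti\'c and Ne\v{s}i\'c \cite{GKN:2012} removed this dependence for multivariable maps by estimating the inverse Hessian with a Riccati filter.

Event-triggered control addresses another concern, the number of actuator updates. Under the relative rule of Tabuada \cite{T:2007}, a sample is held until its error reaches a fixed fraction of the current signal. This rule was combined with gradient-based extremum seeking in \cite{R:2025}, and with Newton-based extremum seeking in \cite{ROKT:2025} and \cite{ROKT:2026}. Our subject is the main result of the last paper, \cite[Theorem~2]{ROKT:2026}. Its proof expands the estimates into harmonics, studies a linearized average system, and returns to the actual signals through Plotnikov's averaging theorem for differential inclusions \cite{P:1979}.

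Other analyses are available for gradient-based schemes with modified triggers. Abdelgalil and Poveda \cite{AP:2025} use a low-pass filter, an absolute threshold and hybrid averaging. The closest works to ours are those of Rodrigues, Oliveira, Krsti\'c and Jiang \cite{ROKJ:2026a,ROKJ:2026b}, which also avoid averaging theorems. They observe that a purely relative rule makes events accumulate at the zeros of the demodulated gradient (see \cite{BH:2014} for the general fragility of such rules). They add an offset to the rule, and argue by persistence of excitation, input-to-state stability and a small-gain condition. Their dwell time shrinks as the dither frequency grows, and they do not treat the Newton scheme.

In this paper, we give a short proof of a corrected form of \cite[Theorem~2]{ROKT:2026}. We do not prove the printed statement, because it is false (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} departs from it in three respects:
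\begin{enumerate}
\item in the non-average loop, the gradient estimate is the mean of the demodulated output over the last period;
\item the transient term in the bound on the inverse Hessian estimate carries an unavoidable factor, which tends to $1$ with the initial error tending to $0$;
\item the conditions on the frequencies and on the threshold are stated in the form that the argument of \cite{ROKT:2026} also needs (Appendix~\ref{app}).
\end{enumerate}
Proposition~\ref{prop:raw} records what remains true without the first change.

The proof rests on one observation. For a quadratic map, the period mean differs from the true gradient only because the parameter estimate moves, and under a relative trigger the speed of that motion is comparable to the signal being sampled. The estimation error is therefore a relative error, and it can be added to the sampling error. The other ingredients are known. The Lyapunov inequality is that of \cite{T:2007}, also used in \cite{ROKT:2026}. The demodulation identities and the linear equation for the inverse of the Riccati state come from \cite{GKN:2012}. Means over one dither period were used as gradient estimators by Haring, van de Wouw and Ne\v{s}i\'c \cite{HWN:2013}, and as a tool of analysis by Zhu and Fridman \cite{ZF:2022}.

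\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The dither period is $T=2\pi/\omega$, and
\[
\mean{f}(t):=\frac1T\int_{t-T}^{t}f(s)\,ds .
\]
Constants in $\Oh(\cdot)$ may depend on the map, on the design parameters other than $\omega$ (including the dither amplitudes), and on the bounds $R$ and $B$ below. They never depend on $t$ or $\omega$.

\section{Review of the Event-Triggered Multivariable Newton-based Extremum Seeking}

As in \cite{ROKT:2026}, the measured output is
\begin{equation}\label{eq:map}
y=Q^{\ast}+\tfrac12(\theta-\theta^{\ast})^{\top}\Hs(\theta-\theta^{\ast}),\qquad \theta=\hat\theta+S(t),
\end{equation}
where $Q^{\ast}\in\mathbb R$, $\theta^{\ast}\in\mathbb R^n$ and the symmetric, positive or negative definite matrix $\Hs$ are unknown.

\subsection{Probing Signals and Riccati Filter}

Let $\omega_i=\omega_i'\omega$, with fixed positive integers $\omega_i'$. Let $a_i\ne0$ and $a=(\sum_i a_i^2)^{1/2}$. The dither and demodulation signals have entries
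\begin{gather*}
S_i=a_i\sin\omega_it,\qquad M_i=\frac{2}{a_i}\sin\omega_it,\qquad N_{ii}=-\frac{8}{a_i^2}\cos2\omega_it,\\
N_{ij}=\frac{2}{a_ia_j}\big[\cos(\omega_i-\omega_j)t-\cos(\omega_i+\omega_j)t\big]\quad(i\neq j).
\end{gather*}

\begin{assumption}\label{as:freq}
The $n^2$ numbers $2\omega_i'$ $(1\le i\le n)$ and $\omega_i'+\omega_j'$, $|\omega_i'-\omega_j'|$ $(i<j)$ are distinct.
\end{assumption}

The gradient estimate of \cite{ROKT:2026} is $\hat G=My$. The inverse Hessian is estimated by
\begin{equation}\label{eq:ric}
\dot\Gamma=\omega_r\Gamma-\omega_r\Gamma\,(Ny)\,\Gamma,\qquad\omega_r>0 .
\end{equation}
We put $\tth=\hat\theta-\theta^{\ast}$, $\tG=\Gamma-\Hi$ and $z=\Gamma\hat G$.

\subsection{Event-Triggering Mechanism and Average System}

Fix a diagonal gain $K>0$ and parameters $\sigma\in(0,1)$ and $\alpha>0$. Put $\bs=\sigma/\alpha$.

\begin{definition}[Event-Triggering Condition]\label{def:trig}
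Let $t_0=0$. On $[t_k,t_{k+1})$, the tuning law and the sampling error are
\begin{equation}\label{eq:law}
\dot{\tth}(t)=u(t)=-Kz(t_k),\qquad e(t)=z(t_k)-z(t),
\end{equation}
where $t_{k+1}=\inf\{t>t_k:\ \|e(t)\|>\bs\|z(t)\|\}$ and $\inf\emptyset=\infty$.
\end{definition}

Since $z$ is continuous, on the closed interval between two events we have
\begin{equation}\label{eq:hold}
\|z(t_k)-z(t)\|\le\bs\|z(t)\|,\qquad\text{hence}\qquad\|z(t_k)\|\le(1+\bs)\|z(t)\| .
\end{equation}

In the original time scale, the \emph{average system} of \cite{ROKT:2026} is Definition~\ref{def:trig} with both $\tth$ and $z$ replaced by $\tth_{\av}$, together with
\begin{equation}\label{eq:av}
\hat G_{\av}=\Hs\tth_{\av},\qquad\dot{\tG}_{\av}=-\omega_r\tG_{\av}.
\end{equation}

\begin{assumption}\label{as:lyap}
The symmetric matrices $P_1,Q>0$ satisfy $KP_1+P_1K=Q$, and
\[
\alpha>\alpha_0:=2\|P_1K\|/\lambda_{\min}(Q).
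\]
\end{assumption}

Since $\|Q\|\le2\|P_1K\|$, we have $\alpha_0\ge1$, so $\bs<\sigma/\alpha_0<1$. Define
\begin{gather*}
\kappa=\sqrt{\frac{\lambda_{\max}(P_1)}{\lambda_{\min}(P_1)}},\qquad
\kappa_H=\|\Hs\|\,\|\Hi\|,\qquad
m=\frac{(1-\sigma)\lambda_{\min}(Q)}{2\lambda_{\max}(P_1)},\\
\delta^{\ast}=\frac14\min\Big\{\bs,\ \frac{\sigma}{\alpha_0}-\bs\Big\}\in\Big(0,\frac18\Big).
\end{gather*}

\subsection{The Stability Claim and its Obstructions}

Theorem~2 of \cite{ROKT:2026} asserts that the origin of the average system is locally exponentially stable, that the inter-execution times have a positive lower bound, and that, for large $\omega$, the non-average signals satisfy
\begin{align}
\|\theta(t)-\theta^{\ast}\|&\le\kappa\exp(-mt)\|\theta(0)-\theta^{\ast}\|+\Oh(a+1/\omega),\label{eq:c1}\\
|y(t)-Q^{\ast}|&\le2\kappa_H\kappa^2\exp(-2mt)|y(0)-Q^{\ast}|+\Oh(a^2+1/\omega^2),\label{eq:c2}\\
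\|\hat G(t)\|&\le\kappa_H\kappa\exp(-mt)\|\hat G(0)\|+\Oh(1/\omega),\label{eq:c3}\\
\|\tG(t)\|&\le\exp(-\omega_rt)\|\tG(0)\|+\Oh(1/\omega).\label{eq:c4}
\end{align}
The following proposition refutes two of these assertions. Its last item is the accumulation of events pointed out, for gradient schemes, in \cite{ROKJ:2026a,ROKJ:2026b}.

\begin{proposition}\label{prop:false}
Let $\hat G=My$, $\Hs>0$ and $Q^{\ast}>0$, and let $\Gamma(0)$ be invertible.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:c3} fails, whatever the input $u$.
\item[(ii)] If $\alpha>\sigma$, then $t_1=t_0$. If $\alpha\le\sigma$, no event follows $t_0$ and $\hat\theta$ never moves.
\item[(iii)] If the rule is started instead from a nonzero sample, the solution cannot reach the next multiple of $T/2$ with finitely many events.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof:}
(i) Since $M(0)=0$, \eqref{eq:c3} says that $\hat G=\Oh(1/\omega)$. But $y\ge Q^{\ast}$, so $\|\hat G(t)\|\ge2Q^{\ast}/|a_1|$ whenever $\sin\omega_1t=1$.

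(ii) Since $z(0)=0$, we have $u=0$ and $e=-z$ until the next event, and the condition for an event is $(\alpha-\sigma)\|z(t)\|>0$. Moreover, $z(t)\ne0$ for all small $t>0$.

(iii) By \eqref{eq:hold}, $z$ stays nonzero through any finite number of events. At the multiples of $T/2$, however, $M=0$ and so $z=0$. \hfill$\square$

\section{Newton-based Extremum Seeking with a Period-Mean Gradient Estimate}

These obstructions come from the oscillation of $My$. We keep \eqref{eq:map}, \eqref{eq:ric} and Definition~\ref{def:trig}, and use
\begin{equation}\label{eq:G}
\hat G(t)=\mean{My}(t).
\end{equation}
This signal is computed from the measured output alone. To initialize it, the dither runs during $[-T,0)$ with $u=0$.

\subsection{Gradient and Hessian Estimates}

Suppose that $\tth$ is constant over a period. Then $y=\text{const}+S^{\top}\Hs\tth+\frac12S^{\top}\Hs S$, and up to a constant the last term equals
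\[
-\sum_i\frac{a_i^2\Hs_{ii}}{4}\cos2\omega_it+\sum_{i<j}\frac{a_ia_j\Hs_{ij}}{2}\big[\cos(\omega_i-\omega_j)t-\cos(\omega_i+\omega_j)t\big].
\]
The signals $M$ and $S$ consist of sines, and $N$ consists of cosines. By orthogonality and Assumption~\ref{as:freq},
\begin{equation}\label{eq:frozen}
\mean{My}=\Hs\tth,\qquad\mean{Ny}=\Hs\qquad(\tth\text{ constant}).
\end{equation}

\subsection{Estimation Errors along a Trajectory}

The next lemma does not involve the trigger. Put $E=\Gamma(0)\Hs-I=\tG(0)\Hs$, $r=\|E\|$ and $\beta=\exp(-\omega_rt)$.

\begin{lemma}\label{lem}
Let Assumption~\ref{as:freq} hold, and fix $B>0$ and $0<\delta\le1/8$. There is $c>0$ such that the following holds for all sufficiently large $\omega$ and all $t\ge0$. If $r\le\delta/2$, and $\|\tth\|\le B$ and $\|u\|\le B$ on $[-T,t)$, then $\Gamma$ exists and is invertible on $[0,t]$, and
\begin{gather}
\|\mean{My}(t)-\Hs\tth(t)\|\le cT\sup_{[t-T,t)}\|u\|,\label{eq:l1}\\
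\|I-(\Gamma(t)\Hs)^{-1}\|\le2\delta/3,\label{eq:l2}\\
\tG(t)=\beta\,\big(I+(1-\beta)E\big)^{-1}\tG(0)+\Oh(T).\label{eq:l3}
\end{gather}
\end{lemma}

\noindent\textit{Proof:}
For $s\in[t-T,t]$, replacing $\tth(s)$ by $\tth(t)$ changes $y(s)$ by at most $\|\Hs\|(B+a)T\sup_{[t-T,t)}\|u\|$. Hence \eqref{eq:frozen} gives \eqref{eq:l1}. In the same way, the bounded function $f=Ny-\Hs$ satisfies $\mean f=\Oh(T)$ on $[0,t]$.

Let $W$ solve the linear equation $\dot W=\omega_r(Ny-W)$ with $W(0)=\Gamma(0)^{-1}$. Then
\[
W(t)=W_0+\omega_r\int_0^t\exp(-\omega_r(t-s))f(s)\,ds,\qquad W_0:=(1-\beta)\Hs+\beta\,\Gamma(0)^{-1}.
\]
Cut $[0,t]$ into full periods, numbered $j=0,1,\dots$ backwards from $t$, and a remainder. The remainder contributes $\Oh(T)$ to the integral. On the $j$-th period the weight is $\exp(-\omega_rjT)(1+\Oh(T))$, so that period contributes $\exp(-\omega_rjT)\,\Oh(T^2)$. Summing gives $W(t)=W_0+\Oh(T)$.

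Next,
\[
\|I-\Hi W_0\|=\beta\,\|I-(I+E)^{-1}\|\le\frac{r}{1-r}\le\frac{8\delta}{15}.
\]
For large $\omega$ we get $\|I-\Hi W\|\le2\delta/3$, at time $t$ and likewise at all earlier times. Thus $W$ and $W_0$ have uniformly bounded inverses. Differentiation shows that $W^{-1}$ solves \eqref{eq:ric}, so $\Gamma=W^{-1}$. This proves \eqref{eq:l2}, and also $\Gamma(t)=W_0^{-1}+\Oh(T)$. Finally, $\Gamma(0)W_0=I+(1-\beta)E$, so
\[
\big(I+(1-\beta)E\big)\big(W_0^{-1}-\Hi\big)=\tG(0)-(1-\beta)\tG(0)=\beta\,\tG(0),
\]
which gives \eqref{eq:l3}. \hfill$\square$

\medskip
Taking norms in \eqref{eq:l3} gives the corrected form of \eqref{eq:c4}:
\begin{equation}\label{eq:c4new}
\|\tG(t)\|\le\frac{\exp(-\omega_rt)}{1-r}\,\|\tG(0)\|+\Oh(1/\omega).
\end{equation}
This implies \eqref{eq:c4} as printed when $\|\tG(0)\|=\Oh(\omega^{-1/2})$. On a neighborhood independent of $\omega$, the factor $1/(1-r)$ cannot be lowered. Indeed, for $n=1$, $\Hs=1$ and $\Gamma(0)=1-r$, \eqref{eq:l3} reads $|\tG(t)|=\beta r/(1-(1-\beta)r)+\Oh(1/\omega)$.

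\section{Stability Analysis}

Theorem~\ref{thm:main} covers the average system and the non-average loop, with one argument for both.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:freq} and~\ref{as:lyap} hold. For $0\le\delta\le\delta^{\ast}$, put
\[
\tau^{\ast}(\delta)=\frac{\bs-3\delta}{(1+\bs)\|K\|}>0 .
\]
\begin{enumerate}
\item[(a)] The origin of the average system is globally exponentially stable, with $\|\tth_{\av}(t)\|\le\kappa\exp(-mt)\|\tth_{\av}(0)\|$. Its inter-execution times are at least $\tau^{\ast}(0)$.
\item[(b)] For every $R>0$ and $0<\delta\le\delta^{\ast}$ there is $\omega^{\ast}$ with the following property. If $\omega\ge\omega^{\ast}$, $\|\tth(0)\|\le R$ and $\|\Gamma(0)\Hs-I\|\le\delta/2$, then the solution of \eqref{eq:map}--\eqref{eq:law}, \eqref{eq:G} exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:decay}
\|\tth(t)\|\le\kappa\exp(-mt)\|\tth(0)\|,
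\end{equation}
as well as \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:c3} and \eqref{eq:c4new}. Its inter-execution times are at least $\tau^{\ast}(\delta)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof:}
If $\tth(0)=0$, then $z$ and $\tth$ vanish identically (in (b), by \eqref{eq:frozen}), no event occurs, and the claims follow from \eqref{eq:av} and Lemma~\ref{lem}. So let $\tth(0)\ne0$. Then $z(0)\ne0$, and by \eqref{eq:hold} every sample $z_k:=z(t_k)$ is nonzero.

Parts A and B derive the decay and the dwell time on any initial time interval on which
\begin{equation}\label{eq:key}
\|z-\tth\|\le\delta\|z\| .
\end{equation}
The average system satisfies \eqref{eq:key} with $\delta=0$, so these two parts and \eqref{eq:av} prove (a). Part C verifies \eqref{eq:key} for the non-average loop.

\medskip\noindent\underline{\it A. Stability Analysis}\medskip

Let $d=z_k-\tth$ on $[t_k,t_{k+1})$. By \eqref{eq:hold}, \eqref{eq:key} and $\delta\le\delta^{\ast}$,
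\[
\|d\|\le(\bs+\delta)\|z\|\le\frac{\bs+\delta}{1-\delta}\|\tth\|\le\frac{\sigma}{\alpha_0}\|\tth\| .
\]
Since $\dot{\tth}=-K(\tth+d)$, the function $V=\tth^{\top}P_1\tth$ satisfies
\[
\dot V=-\tth^{\top}Q\tth-2\tth^{\top}P_1Kd\le-(1-\sigma)\lambda_{\min}(Q)\|\tth\|^2\le-2mV .
\]
As $V$ is continuous at the events, \eqref{eq:decay} follows.

\medskip\noindent\underline{\it B. Avoidance of Zeno Behavior}\medskip

Suppose that $\tau=t_{k+1}-t_k$ is finite. The threshold is met with equality at $t_{k+1}$, and $\tth$ has moved by $-\tau Kz_k$. Using \eqref{eq:key} at both ends of the interval,
\[
\bs\|z_{k+1}\|=\|z_k-z_{k+1}\|\le\delta\|z_k\|+\tau\|K\|\,\|z_k\|+\delta\|z_{k+1}\| .
\]
Insert $\|z_k\|\le(1+\bs)\|z_{k+1}\|$ and divide by $\|z_{k+1}\|$. This gives $\bs\le(1+\bs)\|K\|\tau+3\delta$, that is, $\tau\ge\tau^{\ast}(\delta)$.

\medskip\noindent\underline{\it C. The Non-Average Signals}\medskip

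Let $B=2\kappa R\max\{1,\|K\|\}$. Take $\omega$ so large that Lemma~\ref{lem} applies and
\begin{equation}\label{eq:T}
T\le\tau^{\ast}(\delta),\qquad4cT\|K\|\,\|\Hi\|\le\delta/3 .
\end{equation}
From $z=\Gamma\hat G$ we have the identity
\begin{equation}\label{eq:id}
z-\tth=\big(I-(\Gamma\Hs)^{-1}\big)z+\Hi\big(\hat G-\Hs\tth\big).
\end{equation}
Since $\hat G(0)=\Hs\tth(0)$, \eqref{eq:id} and \eqref{eq:l2} give \eqref{eq:key} at $t_0=0$.

Assume inductively that \eqref{eq:key} holds on $[0,t_k]$. By Part A, $\|\tth\|\le\kappa R$ there. Hence $\|z_j\|\le\kappa R/(1-\delta)$ for $j\le k$, and $\|u\|\le B$ until the next event. By Part B, all completed inter-execution intervals have length at least $T$.

Follow the solution from $t_k$ up to and including the next event, for as long as $\|\tth\|\le2\kappa R$. Lemma~\ref{lem} applies at each such time $t$. The window $[t-T,t)$ meets at most the current interval and the preceding one (for $k=0$, the interval $[-T,0)$, where $u=0$). By \eqref{eq:hold}, $\|z_k\|\le2\|z(t)\|$ and, if $k\ge1$, $\|z_{k-1}\|\le2\|z_k\|$. So \eqref{eq:l1} becomes a relative bound:
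\[
\|\hat G(t)-\Hs\tth(t)\|\le4cT\|K\|\,\|z(t)\| .
\]
Together with \eqref{eq:l2}, \eqref{eq:T} and \eqref{eq:id}, this gives \eqref{eq:key} at time $t$. Part A then keeps $\|\tth\|\le\kappa R$, so the level $2\kappa R$ is never reached. Thus \eqref{eq:key} holds up to and including $t_{k+1}$, or forever if there is no further event. This completes the induction. By Part B the events do not accumulate, so the solution exists and satisfies \eqref{eq:decay} for all $t\ge0$.

It remains to read off the estimates. Lemma~\ref{lem} gives \eqref{eq:c4new}. Since $S(0)=0$, $\|S\|\le a$ and $\Hs$ is definite,
\begin{align*}
\|\theta-\theta^{\ast}\|&\le\|\tth\|+a, & \|\tth(0)\|&=\|\theta(0)-\theta^{\ast}\|,\\
|y-Q^{\ast}|&\le\|\Hs\|\big(\|\tth\|^2+a^2\big), & \|\tth(0)\|^2&\le2\|\Hi\|\,|y(0)-Q^{\ast}|,\\
\|\hat G\|&\le\|\Hs\|\,\|\tth\|+cBT, & \|\tth(0)\|&\le\|\Hi\|\,\|\hat G(0)\| .
\end{align*}
Combined with \eqref{eq:decay}, these three lines give \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3}, the first two with no term in $1/\omega$. \hfill$\square$

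\medskip
The bound $\tau^{\ast}(0)$ in (a) is attained when $\tth_{\av}(0)$ is an eigenvector of $K$ for its largest eigenvalue.

For the unfiltered estimate $\hat G=My$, a conditional statement survives. Its hypothesis is that the triggering inequality holds for the period means, as it does in the average system.

\begin{proposition}\label{prop:raw}
Take the assumptions and initial conditions of Theorem~\ref{thm:main}(b), and fix $c_0\ge0$. Let $\hat G=My$, and apply \eqref{eq:law} at any non-accumulating update times for which, along the solution,
\begin{equation}\label{eq:meantrig}
\|\mean e(t)\|\le\bs\|\mean z(t)\|+c_0T,\qquad t\ge T .
\end{equation}
Then, for large $\omega$, the bounds \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c4new} hold for all $t\ge0$.
\end{proposition}

\noindent\textit{Proof:}
Extend $\tth$ as a constant to $[-T,0]$. As long as $\|\tth\|\le2\kappa R$ and $\|\Gamma\|\le2\|\Hi\|$, the signals $u$ and $\dot\Gamma$ are bounded independently of $\omega$, and Lemma~\ref{lem} applies. For $t\ge T$ we then have $\xi:=\mean{\tth}=\tth+\Oh(T)$ and
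\[
\mean z=\Gamma\mean{My}+\Oh(T)=\Gamma\Hs\xi+\Oh(T).
\]
By \eqref{eq:l2}, $\|\mean z-\xi\|\le\delta\|\mean z\|+\Oh(T)$. Also $\dot\xi=-K(\mean z+\mean e)$. The computation of Part A, with \eqref{eq:meantrig} and $V=\xi^{\top}P_1\xi$, gives $\dot V\le-2mV+\Oh(T)\sqrt V$. Since $\tth$ moves by $\Oh(T)$ during $[0,T]$, integration yields
\[
\|\tth(t)\|\le\kappa\exp(-mt)\|\tth(0)\|+\Oh(T).
\]
Moreover, \eqref{eq:l2} gives $\|\Gamma\|\le\|\Hi\|/(1-\delta)$. For large $\omega$, neither of the two provisional bounds is therefore reached, and the estimates follow as at the end of Part C. \hfill$\square$

\medskip
This locates the gap in \cite{ROKT:2026}. Averaging the inequality $\|e\|\le\bs\|z\|$ gives only $\|\mean e\|\le\bs\mean{\|z\|}$, whereas the average system requires $\|\mean z\|$ on the right. At $\tth=0$ and $\Gamma=\Hi$, with $\hat G=My$, one has $\mean z=0$, while $\mean{\|z\|}$ is positive and independent of $\omega$.

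\section{Example}

The example of \cite{ROKT:2026} has $n=2$, $\Hs>0$, $Q^{\ast}=100$, $a_1=a_2=0.1$, $(\omega_1',\omega_2')=(1,7)$, $K=I$ and $\bs=0.75/0.8=15/16$. By the proof of Proposition~\ref{prop:false}, $\|My\|$ reaches at least $2000$ in every period, for every $\omega$.

Assumption~\ref{as:freq} holds, since $2$, $14$, $8$ and $6$ are distinct. The choice $Q=2I$, $P_1=K^{-1}$ gives $\alpha_0=1$ for every $K$. As the trigger depends only on $\bs$, Theorem~\ref{thm:main} covers every ratio $\bs<1$. Here we may take $\sigma=31/32$ and $\alpha=31/30$, so that $\delta^{\ast}=1/128$. With the estimate \eqref{eq:G}, $r\le1/256$ and $\omega$ large, we obtain
\[
\|\tth(t)\|\le\exp(-t/32)\|\tth(0)\|,\qquad t_{k+1}-t_k\ge117/248>0.47 .
\]
For comparison, the average system has inter-execution time $15/31\approx0.48$.

\section{Conclusions}

The conclusions of \cite[Theorem~2]{ROKT:2026} cannot all hold when the relative trigger acts on the raw demodulated gradient. They hold, with the necessary factor in \eqref{eq:c4new}, when the controller uses its mean over one period. The proof needs one linear equation for $\Gamma^{-1}$, one Lyapunov inequality and one triangle inequality for the dwell time. The cost in implementation is one period of stored data. The argument uses that the map is exactly quadratic and that the measurements are free of noise, as in the model of \cite{ROKT:2026}; we make no claim beyond that setting.

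\appendix
\section{Comparison of the Assumptions}\label{app}

\textit{Frequencies.} Assumption~1 of \cite{ROKT:2026} excludes, apart from trivial identities, the relations $\omega_i'=\omega_j'$, $2\omega_i'=\omega_j'+\omega_k'$, $\omega_i'=\omega_j'+2\omega_k'$ and $\omega_i'=\omega_k'\pm\omega_l'$. This rules out every coincidence in our Assumption~\ref{as:freq} that involves at most three distinct indices, so it implies our assumption for $n\le3$. For $n\ge4$, coincidences among four distinct indices must be excluded too, and \cite{ROKT:2026} relies on this when it takes the error of the Hessian estimate to have zero mean. For instance, $(10,11,13,14)$ satisfies the printed condition, but $10+14=11+13$, and for constant $\tth$,
\[
\mean{N_{14}y}=\Hs_{14}+\frac{a_2a_3}{2a_1a_4}\Hs_{23}.
\]

\textit{Threshold.} The condition on $\alpha$ appears in \cite{ROKT:2026} within the proof, as $\alpha>2\|P_1K\Hs\|/\lambda_{\min}(Q)$. The factor $\Hs$ is a slip, since the equation for $\tth_{\av}$ does not contain $\Hs$. The printed condition implies Assumption~\ref{as:lyap} when $\|\Hi\|\le1$. In general it does not even make the average system stable. Take
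\[
K=\mathrm{diag}(1,2),\quad Q=2I,\quad\Hs=0.1I,\quad\sigma=0.8,\quad\alpha=0.2,\quad\tth_{\av}(0)=(1,1)^{\top}.
\]
The printed condition is $\alpha>0.1$, and it holds. Until the first event, $\tth_{\av}=(1-t,1-2t)^{\top}$ and the sampling error is $e_{\av}=(t,2t)^{\top}$. Then $10\|\tth_{\av}\|^2-\|e_{\av}\|^2=5(3t-2)^2\ge0$. Since $\bs=4>\sqrt{10}$, no event occurs and $\tth_{\av}$ is unbounded.

\begin{thebibliography}{99}

\bibitem{AP:2025}
M.~Abdelgalil and J.~I.~Poveda.
On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach.
arXiv:2512.09113, 2025.

\bibitem{BH:2014}
D.~P.~Borgers and W.~P.~M.~H.~Heemels.
Event-separation properties of event-triggered control systems.
{\em IEEE Transactions on Automatic Control}, 59:2644--2656, 2014.

\bibitem{GKN:2012}
A.~Ghaffari, M.~Krsti\'c, and D.~Ne\v{s}i\'c.
Multivariable Newton-based extremum seeking.
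{\em Automatica}, 48:1759--1767, 2012.

\bibitem{HWN:2013}
M.~Haring, N.~van de Wouw, and D.~Ne\v{s}i\'c.
Extremum-seeking control for nonlinear systems with periodic steady-state outputs.
{\em Automatica}, 49:1883--1891, 2013.

\bibitem{KW:2000}
M.~Krsti\'c and H.-H.~Wang.
Stability of extremum seeking feedback for general nonlinear dynamic systems.
{\em Automatica}, 36:595--601, 2000.

\bibitem{L:1922}
M.~Leblanc.
Sur l'\'electrification des chemins de fer au moyen de courants alternatifs de fr\'equence \'elev\'ee.
{\em Revue G\'en\'erale de l'\'Electricit\'e}, XII(8):275--277, 1922.

\bibitem{P:1979}
V.~A.~Plotnikov.
Averaging of differential inclusions.
{\em Ukrainian Mathematical Journal}, 31:454--457, 1980.

\bibitem{R:2025}
V.~H.~P.~Rodrigues, T.~R.~Oliveira, L.~Hsu, M.~Diagne, and M.~Krsti\'c.
Event-triggered and periodic event-triggered extremum seeking control.
{\em Automatica}, 174:112161, 2025.

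\bibitem{ROKJ:2026a}
V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c, and Z.-P.~Jiang.
Small-gain analysis of robust event-triggered extremum seeking for scalar maps.
arXiv:2611.25161, 2026.

\bibitem{ROKJ:2026b}
V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c, and Z.-P.~Jiang.
Robust event-triggered extremum seeking: A small gain paradigm.
arXiv:2612.06890, 2026.

\bibitem{ROKT:2025}
V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c, and P.~Tabuada.
Event-triggered Newton-based extremum seeking control.
arXiv:2502.00930, 2025.

\bibitem{ROKT:2026}
V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c, and P.~Tabuada.
Event-triggered Newton extremum seeking for multivariable optimization.
arXiv:2601.14416, 2026.

\bibitem{T:2007}
P.~Tabuada.
Event-triggered real-time scheduling of stabilizing control tasks.
{\em IEEE Transactions on Automatic Control}, 52:1680--1685, 2007.

\bibitem{ZF:2022}
Y.~Zhu and E.~Fridman.
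Extremum seeking via a time-delay approach to averaging.
{\em Automatica}, 135:109965, 2022.

\end{thebibliography}
\end{document}
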